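\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sol}{\operatorname{Sol}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}

\title{\LARGE\bf The Sample Complexity of Performative Scenario Optimization Against KL-Regularized Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many scenarios are needed to satisfy a chance constraint under the distribution that the decision itself provokes. An agent tilts an unknown baseline distribution to maximize an arbitrary unknown reward in $[0,1]$, under a Kullback--Leibler penalty of known weight $\tau$. Let $M=e^{1/\tau}$. Assuming that a robustly feasible decision exists, we seek a decision in $\R^d$ with self-induced risk at most $\varepsilon\le1/4$ and cost at most the robust optimum. Up to factors polynomial in $d$ and $\ln(M/\varepsilon)$, the worst-case sample complexity against a stationary agent is $M^{d/(d+1)}/\varepsilon$ for convex constraints and $\sqrt M/\varepsilon$ when each scenario is one linear inequality. The upper bounds need no contraction, margin, or continuity of the response, and the lower bounds apply to all algorithms. The method for convex constraints also handles agents whose rewards change at every step. Over $n\ge M$ steps it incurs about $M^{d/(d+1)}$ violations in the worst case, whereas retraining on all observed scenarios incurs about $M^{1-2^{-d}}$, both up to factors polynomial in $d$ and $\ln n$.
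\end{abstract}

\section{Introduction}
A safeguard is tested by people who know that it is there. Once a filter for a large language model (LLM) is deployed, attackers tune their prompts against it, and the data used to certify the filter no longer describe its inputs. Zhu and Han~\cite{zh} formulate this situation as a chance-constrained program whose distribution depends on the decision. Their canonical agent reweights a baseline distribution to gain reward and pays a Kullback--Leibler (KL) penalty for doing so. They propose to handle such agents by sampling alone, in the hope of retaining the main feature of the scenario approach~\cite{cc,cg}: about $d/\varepsilon$ samples guarantee risk $\varepsilon$ in dimension $d$, whatever the distribution and the geometry. Their finite-sample bound, however, concerns the distribution induced by the \emph{previous} decision, and their convergence theorem assumes a contraction. This leaves open what replaces $d/\varepsilon$ when a decision must withstand the response to itself.

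Several lines of work bear on this question. Performative prediction yields stable decisions under weak feedback~\cite{pzmh} and stable mixtures under arbitrary feedback~\cite{fp1,fp2}, but it concerns expected losses rather than chance constraints. Ambiguous chance constraints protect against all admissible responses at once~\cite{ei,jg}. If the agent can multiply probabilities by $M$, this means lowering the risk level to about $\varepsilon/M$ and drawing about $dM/\varepsilon$ samples from the baseline, which must then be accessible. Smoothed online learning treats adaptive distributions with density at most $M$~\cite{hrs,brs,bl}. For an unknown baseline and a class of finite VC dimension, its optimal regret over $n$ steps scales as $\sqrt{Mn}$~\cite{bl}, which corresponds to $M/\varepsilon^2$ samples. G{\l}uch and Urbanke~\cite{gu} obtain large savings from an attacker, provided that it samples errors exactly as the baseline does and that classifiers outside the hypothesis class may be deployed.

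We allow an arbitrary bounded reward and give the optimizer no direct access to the baseline. The key fact is that a KL-regularized agent can never suppress the baseline entirely. If it amplifies a large set of violating scenarios, the optimizer soon learns that set. If it amplifies only a small one, then either violations are rare or its draws reveal much of the baseline. Balancing these effects gives sample sizes that are sublinear in $M$. We assume throughout that a robustly feasible decision exists, and we compare costs with the robust optimum.

There are three contributions. The rates below omit logarithmic factors and factors polynomial in $d$.
\begin{itemize}
\item \textbf{Optimal Rate for Convex Constraints:} A scenario iteration that delays the use of some samples incurs $M^{d/(d+1)}$ violations, even against an evolving agent. Against a stationary agent it reaches risk $\varepsilon\le1/4$ with $M^{d/(d+1)}/\varepsilon$ samples. No algorithm does better in the worst case (Theorems~\ref{th:cvx} and~\ref{th:low}).
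\item \textbf{Square-Root Rate for Linear Constraints:} If each scenario is one linear inequality and the agent is stationary, $\sqrt M/\varepsilon$ samples are necessary and sufficient in every dimension (Theorems~\ref{th:lin} and~\ref{th:low}). Feedback thus separates linear from convex programs, which share the same tight bound in the classical theory~\cite{cg}.
\item \textbf{Suboptimality of Full Retraining:} Solving the scenario program on all past data incurs $M^{1-2^{-d}}$ violations in the worst case over $n\ge M$ steps. No method that always satisfies all past scenarios does better (Theorems~\ref{th:all} and~\ref{th:alllow}). For $d\ge2$ this exponent exceeds the optimal one.
\end{itemize}

\section{PRELIMINARIES AND PROBLEM STATEMENT}

\subsection{Chance Constraints and the KL-Regularized Agent}
Let $X\subset\R^d$ be the decision set, $f$ the cost, and $g(x,\xi)\le\gamma$ the constraint imposed by a scenario $\xi\in\Xi$. The scenarios that $x$ violates form the set
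\[
V(x):=\{\xi\in\Xi: g(x,\xi)>\gamma\}.
\]
Let $\nu$ be the baseline distribution on $\Xi$. All maps and selection rules are taken to be measurable, and all constants in $O(\cdot)$ are absolute.

\begin{assumption}[Convexity and feasibility]\label{as:cvx}
The set $X$ is compact and convex. The functions $f$ and $g(\cdot,\xi)$ are continuous and convex. Some $x\in X$ has $\nu(V(x))=0$.
\end{assumption}

By Fatou's lemma, the decisions with $\nu(V(x))=0$ form a closed set. Let $x^\circ$ minimize $f$ on this set, and call $f(x^\circ)$ the \emph{robust optimum}. The constraints are \emph{linear} if each $g(\cdot,\xi)$ is affine, in which case $V(y)$ is defined for all $y\in\R^d$.

As in~\cite{zh}, an agent facing $x$ chooses a distribution $P$ to maximize $\int r(x,\xi)\,dP-\tau D_{\rm KL}(P\|\nu)$. We let it choose among all distributions and normalize the reward to $0\le r\le1$. The maximizer is
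\begin{equation}\label{eq:tilt}
\frac{d\PP_x}{d\nu}(\xi)=\frac{e^{r(x,\xi)/\tau}}{\int e^{r(x,\cdot)/\tau}d\nu}.
\end{equation}
Set $M:=e^{1/\tau}$. At step $t$, the optimizer deploys $x_t\in X$ and observes one draw $\xi_t\sim P_t$. A \emph{violation} occurs if $\xi_t\in V(x_t)$. The optimizer knows $X,f,g,\gamma$ and $\tau$, but neither $\nu$ nor $r$.

\begin{assumption}[Regularized response]\label{as:kl}
The law $P_t$, which may depend on $x_t$ and on the whole past, has a density $p_t$ with respect to $\nu$ such that $\theta_t\le p_t\le M\theta_t$ for some number $\theta_t$.
\end{assumption}

Necessarily $\theta_t\le1$, so $p_t\le M$. Assumption~\ref{as:kl} covers \eqref{eq:tilt} with a different reward at each step, as well as mixtures of such agents with a common baseline. We call the agent \emph{stationary} if $P_t=\PP_{x_t}$ for one fixed reward. Assumptions~\ref{as:cvx} and~\ref{as:kl} are in force throughout. They imply that, almost surely, $x^\circ$ satisfies every observed scenario.

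\begin{definition}[Performative sample complexity]\label{def:N}
For $0<\varepsilon\le1/4$, let $N_{\rm cvx}(d,M,\varepsilon)$ be the least $n$ for which some algorithm does the following. On every instance with a stationary agent, it makes at most $n$ draws and, with probability at least $2/3$, returns $\hat x\in X$ with
\begin{equation}\label{eq:goal}
\PP_{\hat x}(V(\hat x))\le\varepsilon,\qquad f(\hat x)\le f(x^\circ).
\end{equation}
Define $N_{\rm lin}$ in the same way for linear constraints.
\end{definition}

Condition \eqref{eq:goal} is the classical scenario guarantee, with risk measured under the response to $\hat x$. For constant $f$, it says exactly that $\hat x$ is a performative solution in the sense of~\cite{zh}. For general $f$, we do not claim that equilibrium property. We write $L:=\ln(3dM/\varepsilon)$.

\subsection{Scenario Programs Under Adaptive Sampling}
Write $x\prec y$ if $(f(x),x)$ precedes $(f(y),y)$ lexicographically. For a finite feasible set $S$ of scenarios, let $\Sol(S)$ be the $\prec$-least point of $X$ that satisfies all of $S$. The first proposition is standard; see~\cite{cc}.

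\begin{proposition}[Bases]\label{pr:basis}
There is $B\subseteq S$ with $|B|\le d$ and $\Sol(B)=\Sol(S)$. Every $y\in X$ with $y\prec\Sol(S)$ violates a member of $B$.
\end{proposition}

\begin{proof}
The set $\{y\in X:y\prec\Sol(S)\}$ is convex, and it has no point in common with all the sets $\{y\in X:\xi\notin V(y)\}$, $\xi\in S$. By Helly's theorem, at most $d+1$ of these sets already have empty intersection. The first set is among them because $S$ is feasible. The others define $B$.
\end{proof}

Fix a horizon $n$ and $\beta\in(0,1)$, and set
\[
\ell:=\ln(3dnM/\beta),\qquad D:=8d^2\ell .
\]
Call a set \emph{simple} if it has the form $V(z_0)\setminus\bigcup_{i=1}^jV(z_i)$ or $V(z_0)\cap\bigcup_{i=1}^jV(z_i)$, where $0\le j\le d$ and each $z_i$ is $\Sol$ of a subset of $\{\xi_1,\dots,\xi_n\}$. The next proof combines sample compression with a rejection coupling as in~\cite{hrs}.

\begin{proposition}[Adaptive generalization]\label{pr:net}
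Consider the statement
\begin{equation}\label{eq:net}
\xi_1,\dots,\xi_t\notin G\ \Longrightarrow\ \sum_{s\le t}P_s(G)\le D .
\end{equation}
(i) With probability at least $1-\beta/3$, it holds for all $t\le n$ and all simple $G$.
(ii) For linear constraints and a fixed $d$-simplex $\Delta\supseteq X$, with probability at least $1-\beta/3$ it holds for all $t\le n$ and all $G=V(y)$ with $y\in\Delta$.
\end{proposition}

\begin{proof}
Fix a rule $\Gamma$ that maps $q$ scenarios to a subset of $\Xi$. Fix indices $i_1,\dots,i_q$, let $B$ be the set they form, and put $G=\Gamma(\xi_{i_1},\dots,\xi_{i_q})$. Let $\mathcal E$ be the event that, for some $t$, the set $G$ misses $\xi_1,\dots,\xi_t$ while $\sum_{s\le t}P_s(G)>q+u$.

For $s\in B$, generate $\xi_s$ as follows. Draw an independent $\zeta_s\sim\nu$ and accept it as $\xi_s$ with probability $p_s(\zeta_s)/M$. If it is rejected, draw $\xi_s$ afresh from $P_s$. Given the past, the probability of accepting and having $\xi_s\in A$ is $P_s(A)/M$. The trajectory therefore has the correct law, and the acceptances are independent of it and of each other. Hence
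\[
\Pr(\mathcal E)=M^{|B|}\Pr(\mathcal E\text{ and all are accepted}).
\]
If all are accepted, $G$ equals $G':=\Gamma(\zeta_{i_1},\dots,\zeta_{i_q})$. Conditionally on the $\zeta_s$, the product
\[
\prod_{s\le t,\ s\notin B}\mathbf 1\{\xi_s\notin G'\}\,e^{P_s(G')}
\]
is a nonnegative supermartingale starting at $1$. It ever exceeds $e^u$ with probability at most $e^{-u}$. Thus $\Pr(\mathcal E)\le M^qe^{-u}$.

Now take $h$ rules and a union bound over them and the $n^q$ index tuples. With probability at least $1-\beta/3$, all the resulting sets satisfy \eqref{eq:net} with $D$ replaced by
\[
q+q\ln(nM)+\ln(3h/\beta)\le(q+1)\ell+\ln h .
\]

For (i), Proposition~\ref{pr:basis} lets us take $q=d(d+1)$. A rule specifies the form of the set, the value of $j$, and the sizes of the bases, so $h\le2(d+1)^{d+2}$. A rule returns $\varnothing$ wherever it is undefined. The bound is at most $7d^2\ell$.

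For (ii), let $\Pi_t$ be the polytope of points of $\Delta$ that satisfy $\xi_1,\dots,\xi_t$. Each vertex is determined by $d$ scenarios or facets of $\Delta$. Taking $q=d$ and $h\le2^{d+1}$ gives the bound $4d\ell$ for vertices. Any $y\in\Pi_t$ is a convex combination of at most $d+1$ vertices, and their violation sets cover $V(y)$. Finally, $4d(d+1)\ell\le D$.
\end{proof}

\begin{proposition}[Counts and probabilities]\label{pr:count}
Take at most $d$ sequences of sets $(E_t)$, with each $E_t$ determined before $\xi_t$ is drawn. With probability at least $1-2\beta/3$, the following holds for each sequence and each interval $I\subseteq\{1,\dots,n\}$. The count $v=\#\{t\in I:\xi_t\in E_t\}$ and the sum $\rho=\sum_{t\in I}P_t(E_t)$ satisfy $v\le2\rho+D$ and $\rho\le2v+D$.
\end{proposition}

\begin{proof}
Fix the left end of $I$. Since $e-1\le2$ and $1-e^{-1}\ge1/2$, both $e^{v-2\rho}$ and $e^{\rho/2-v}$ are supermartingales in the right end. By the maximal inequality, the total failure probability is at most $2dne^{-D/2}\le2\beta/3$.
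\end{proof}

Write $\theta(I):=\sum_{t\in I}\theta_t$. Since $P_t\ge\theta_t\nu$, the steps in $I$ are worth $\theta(I)$ baseline samples. The next inequality says that repeated surprises inside a small set force $\theta(I)$ to be large. Splitting by accumulated density is a device from the study of coverability and smoothed learning~\cite{xie,brs}. Here we keep track of $\theta_t$, which also bounds the density from below.

\begin{proposition}[Exposure of the baseline]\label{pr:exp}
Let $E_t\subseteq U$ for $t\in I$, and suppose that $\sum_{s\in I,\,s\le t}P_s(E_s\cap E_t)\le\Lambda$ for all $t\in I$. Then
\[
\sum_{t\in I}P_t(E_t)\le2\sqrt{M\Lambda\,\nu(U)\,\theta(I)} .
\]
\end{proposition}

\begin{proof}
Let $w_t=\sum_{s\in I,\,s\le t}p_s\mathbf 1_{E_s}$ and fix $\lambda>0$. Pointwise,
$\sum_t p_t\mathbf 1_{E_t}\mathbf 1\{w_t\le\lambda\}\le\lambda\mathbf 1_U$.
By hypothesis $\int_{E_t}w_t\,d\nu\le\Lambda$, so Markov's inequality gives $P_t(E_t\cap\{w_t>\lambda\})\le M\theta_t\Lambda/\lambda$. The sum is therefore at most $\lambda\nu(U)+M\Lambda\theta(I)/\lambda$. Optimize over $\lambda$.
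\end{proof}

Each upper bound below divides time into consecutive \emph{rounds}. For a round that starts at step $t_0$, define
\[
\Theta:=\max\Big\{D,\ \sum_{s<t_0}\theta_s\Big\}.
\]
If $y$ satisfies every scenario drawn before the round and \eqref{eq:net} holds for $V(y)$, then $P_s\ge\theta_s\nu$ gives
\begin{equation}\label{eq:mass}
\nu(V(y))\le D/\Theta .
\end{equation}
Call a round $I$ \emph{productive} if $\theta(I)\ge\Theta$. After $i\ge1$ productive rounds, the sum of the $\theta_s$ is at least $2^i$, and this sum never exceeds $n$. So if all rounds but the last are productive, there are at most $1+\log_2n\le2\ell$ rounds.

\section{Scenario Iterations \& Sample Guarantees}

\subsection{Delayed Scenario Iteration for Convex Constraints}
The first method keeps $d$ earlier solutions as \emph{anchors}. A scenario that is violated by an old anchor is held back, and it enters the program only on a slower time scale. Set
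\[
K:=(1024\,d^2D^2M)^{1/(d+1)} .
\]
For $0\le j\le d$, let $b_j$ be the largest power of two not exceeding $K^{d-j}$. Then $b_d=1$, $b_j$ divides $b_{j-1}$, and $b_j/b_{j-1}\le2/K$.

\begin{definition}[Delayed scenario iteration]\label{def:delay}
Start with $S=\varnothing$ and $x=y_1=\dots=y_d=\Sol(\varnothing)$. At each step, deploy $x$ and record the draw. At the $v$-th violation, let $j\in\{0,\dots,d\}$ be least such that $b_j$ divides $v$, and perform an \emph{update of order $j$}:
\begin{enumerate}
\item Add to $S$ every recorded scenario outside $\bigcup_{1\le i<j}V(y_i)$.
\item Set $x\leftarrow\Sol(S)$, and set $y_i\leftarrow x$ for all $i>j$.
\end{enumerate}
\end{definition}

At any step, define the disjoint sets
\[
U_j:=V(y_j)\setminus\bigcup_{1\le i<j}V(y_i),\qquad 1\le j\le d .
\]

\begin{proposition}[Anchors cover all violations]\label{pr:cover}
Almost surely, $V(x)\subseteq U_1\cup\dots\cup U_d\cup V(x^\circ)$ at every step.
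\end{proposition}

\begin{proof}
Suppose that $\xi\in V(x)$ lies in none of these sets. Then $S\cup\{\xi\}$ is feasible. Let $z$ be its solution and $B$ a basis. Since $S$ only grows, $y_j\preceq x\prec z$ for all $j$. So $x$ violates a member of $B$, which must be $\xi$.

Each $y_j$ also violates some $\zeta_j\in B$, and $\zeta_j\ne\xi$. This scenario entered $S$ after $y_j$ was last set. All updates since then had order at least $j$. They left $y_1,\dots,y_j$ unchanged and added only scenarios outside $\bigcup_{i<j}V(y_i)$. Hence $\zeta_j\in U_j$. The scenarios $\xi,\zeta_1,\dots,\zeta_d$ are therefore distinct, which contradicts $|B|\le d$.
\end{proof}

\begin{theorem}[Convex constraints]\label{th:cvx}
Against any agent satisfying Assumption~\ref{as:kl}, the delayed scenario iteration has $f(x_t)\le f(x^\circ)$ for all $t$, almost surely. With probability at least $1-\beta$, both the number of violations in $n$ steps and $\sum_{t\le n}P_t(V(x_t))$ are
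\[
O\big(d^6\ell^3M^{d/(d+1)}\big).
\]
Consequently, $N_{\rm cvx}=O(d^6L^3M^{d/(d+1)}/\varepsilon)$.
\end{theorem}

\begin{proof}
The cost bound holds because $x^\circ$ satisfies $S$. For the rest, work on the events of Proposition~\ref{pr:net}(i) and of Proposition~\ref{pr:count} for the sets $V(x_t)$.

The updates of order at most $j$ divide time into \emph{$j$-periods}. A complete $j$-period contains $b_j$ violations. Take the $0$-periods as rounds. We show that every complete round $I_0$ is productive.

At the start of $I_0$, the set $S$ contains all earlier scenarios. By \eqref{eq:mass}, $\nu(U_j)\le D/\Theta$ throughout the round.

Fix $j\ge1$ and a $(j-1)$-period $I\subseteq I_0$. The anchors $y_1,\dots,y_j$ and the set $U_j$ are constant on $I$. Put $E_t=V(x_t)\cap U_j$. Given $t\in I$, let $t'$ be the first step of its $j$-period. Either $t'=1$, or an update of order at most $j$ occurred just before $t'$. In both cases, $S$ contains every scenario drawn before $t'$ that lies outside $\bigcup_{i<j}V(y_i)$. So the simple set $V(x_t)\setminus\bigcup_{i<j}V(y_i)$, which contains $E_t$, misses all draws before $t'$. Propositions~\ref{pr:net} and~\ref{pr:count} give
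\[
\sum_{s<t'}P_s(E_t)\le D,\qquad \sum_{t'\le s\le t}P_s(E_s)\le2b_j+D .
\]
Proposition~\ref{pr:exp} thus applies with $\Lambda=4Db_j$, and
\[
\sum_{t\in I}P_t(V(x_t)\cap U_j)\le4D\sqrt{Mb_j\,\theta(I)/\Theta}.
\]
Sum over the $b_0/b_{j-1}$ periods $I$ using the Cauchy--Schwarz inequality, and then sum over $j$. By Proposition~\ref{pr:cover},
\begin{equation}\label{eq:round}
\sum_{t\in I_0}P_t(V(x_t))\le4dD\sqrt{\frac{2Mb_0\,\theta(I_0)}{K\Theta}} .
\end{equation}
We have $b_0\ge K^d/2\ge16D$. By Proposition~\ref{pr:count}, the left side of \eqref{eq:round} is at least $(b_0-D)/2\ge b_0/4$. Therefore
\[
\frac{\theta(I_0)}{\Theta}\ge\frac{Kb_0}{512\,d^2D^2M}\ge\frac{K^{d+1}}{1024\,d^2D^2M}=1 .
\]

There are thus at most $2\ell$ rounds and at most $2\ell K^d$ violations. The sum of the risks is at most $4\ell K^d+D$. Since $K^d=O(d^6\ell^2M^{d/(d+1)})$, the violation bounds follow.

For the last claim, take $\beta=1/6$ and $n=\lceil Cd^6L^3M^{d/(d+1)}/\varepsilon\rceil$. Then $\ell=O(L+\ln C)$. For a large absolute constant $C$, the sum of the risks is at most $\varepsilon n/6$ with probability at least $5/6$. Against a stationary agent, a uniformly chosen iterate then satisfies \eqref{eq:goal} with probability at least $2/3$.
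\end{proof}

\subsection{Vertex Search for Linear Constraints}
With linear constraints, the sampled feasible region is a polytope, and each of its vertices obeys \eqref{eq:mass}. The convex hull of a few vertices is therefore exposed to only a small set of scenarios, and Proposition~\ref{pr:exp} applies to it directly. We search the polytope through a short sequence of such hulls. They are chosen by the reweighting technique of Clarkson~\cite{cl} (see also~\cite{bg}), applied to vertices.

We use two classical facts.
\begin{itemize}
\item There is $\sigma=O(d^3)$ such that every finite weighted set in $\R^d$ has a \emph{net} of at most $\sigma$ of its points, meaning a subset that meets every halfspace carrying more than $1/(2d+2)$ of the total weight~\cite{hw}.
\item For disjoint convex sets $A,A'\subseteq\R^d$, there is a convex set $H\supseteq A$ whose complement is convex and contains $A'$~\cite{ka}.
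\end{itemize}

Fix a $d$-simplex $\Delta\supseteq X$, and let $\Pi$ be the set of its points that satisfy all scenarios observed so far. The method keeps an incumbent $\hat x$ of cost $\hat f$, initially with $\hat f=\infty$. The remaining candidates form the convex set
\[
\mathcal C:=\{x\in X\cap\Pi:f(x)<\hat f\},
\]
which only shrinks. Set $J:=\lceil12D\sqrt{\sigma M}\rceil$ and $b:=\lceil D/\varepsilon\rceil$.

\begin{definition}[Vertex search]
At the start of a round, let $\mathcal Y$ be the current vertex set of $\Pi$ and give each vertex weight $1$. Keeping $\mathcal Y$ fixed, repeat the following \emph{probe}.
\begin{enumerate}
\item If $\mathcal C=\varnothing$, stop and return $\hat x$. Otherwise choose a net $Y\subseteq\mathcal Y$.
\item While $\mathcal C\cap\conv Y\ne\varnothing$, let $x$ minimize $f$ on $X\cap\Pi\cap\conv Y$. Deploy $x$ until a violation occurs or $b$ draws have been made. If there was no violation, make $x$ the incumbent. If this probe has now seen $J$ violations, abandon it and start a new round.
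\item Choose a convex $H\supseteq\mathcal C$ whose complement is convex and contains $Y$. Double the weights in $\mathcal Y\cap H$.
\end{enumerate}
\end{definition}

\begin{theorem}[Linear constraints]\label{th:lin}
For all $d$, $M$ and $\varepsilon\le1/4$,
\[
N_{\rm lin}=O\big(d^8L^4\sqrt M/\varepsilon\big).
\]
\end{theorem}

\begin{proof}
Take $\beta=1/3$ and run vertex search with a budget of $n=\lceil Cd^8L^4\sqrt M/\varepsilon\rceil$ draws. For the analysis, pad the run with arbitrary draws if it stops early. Work on the events of Proposition~\ref{pr:net}(ii) and of Proposition~\ref{pr:count} for the sets $V(x_t)$.

\emph{Correctness.} Each incumbent has survived $b$ consecutive draws from its own response. Hence $b\,\PP_{\hat x}(V(\hat x))\le D$, and its risk is at most $\varepsilon$. When the method stops, $x^\circ\in X\cap\Pi$ and $x^\circ\notin\mathcal C$. So an incumbent exists and $\hat f\le f(x^\circ)$.

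\emph{Draws per probe.} A new incumbent makes $\mathcal C\cap\conv Y$ empty. Every other pass through step 2 ends in a violation. A probe therefore uses at most $Jb$ draws.

\emph{Probes per round.} The finite sets $\mathcal Y\cap H$ and $\mathcal Y\setminus H$ have disjoint convex hulls. So $\mathcal Y\cap H$ is cut out by a halfspace that misses $Y$, and step 3 multiplies the total weight by at most $1+1/(2d+2)$.

Suppose that some $z\in\mathcal C$ remains after $i$ completed probes. Write $z$ as a convex combination of at most $d+1$ points of $\mathcal Y$. Each of the $i$ sets $H$ contained $z$. Since its complement is convex, it also contained one of these points. Thus
\[
2^{i/(d+1)}\le|\mathcal Y|\,e^{i/(2d+2)},
\]
which gives $i\le6(d+1)\ln|\mathcal Y|$. Since $|\mathcal Y|\le(n+d+1)^d$, at most $13d^2\ell$ probes in a round reach step 2.

\emph{Number of rounds.} Let $I$ be the steps of an abandoned probe. For $t\in I$, convexity gives $V(x_t)\subseteq U:=\bigcup_{y\in Y}V(y)$, and \eqref{eq:mass} gives $\nu(U)\le\sigma D/\Theta$. Each $x_t$ satisfies all earlier scenarios. By \eqref{eq:net}, Proposition~\ref{pr:exp} applies to $E_t=V(x_t)$ with $\Lambda=2D$. Together with Proposition~\ref{pr:count}, this yields
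\[
J/4\le\sum_{t\in I}P_t(V(x_t))\le2\sqrt{2\sigma D^2M\,\theta(I)/\Theta}.
\]
By the choice of $J$, we get $\theta(I)\ge\Theta$. The round is productive, so there are at most $2\ell$ rounds.

The number of draws is at most $26d^2\ell^2Jb=O(d^8\ell^4\sqrt M/\varepsilon)$. Since $\ell=O(L+\ln C)$, this is less than $n$ for large $C$. The method therefore stops within its budget.
\end{proof}

\subsection{Retraining on All Scenarios}
We next analyze the most direct iteration, $x_t=\Sol(\{\xi_1,\dots,\xi_{t-1}\})$.

\begin{theorem}[Full retraining]\label{th:all}
Against any agent satisfying Assumption~\ref{as:kl}, with probability at least $1-\beta$, this iteration incurs $O(d^7\ell^3M^{1-2^{-d}})$ violations in $n$ steps.
\end{theorem}

\begin{proof}
Rounds and anchors now serve only the analysis. End each round $I$ as soon as it becomes productive, so that $\theta(I)\le\Theta+1\le2\Theta$. At its start, set $y_0,\dots,y_d$ to the current decision. At step $t$, define for $1\le j\le d$
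\[
A_j=\bigcup_{0\le i<j}V(y_i),\qquad E^j_t=V(y_j)\cap A_j .
\]
If $\xi_t\in E_t^j$ for some $j$, take the least such $j$ and set $y_j,\dots,y_d$ to $x_{t+1}$. Call this a \emph{reset of order $j$}.

The set $E_t^j$ misses $\xi_1,\dots,\xi_{t-1}$. Indeed, $y_j$ satisfies the scenarios drawn before it was set, and a later draw in $E_t^j$ would have reset it.

Every violation causes a reset. To see this, let $\xi_t\in V(x_t)$. Then all $d+1$ anchors strictly precede $x_{t+1}$, so two of them violate the same member of a basis for $x_{t+1}$. That member lies in some $E_t^j$, and hence it must be $\xi_t$.

Work on the events of Proposition~\ref{pr:net}(i) and of Proposition~\ref{pr:count} for the sequences $(E_t^j)$. Within one round, let $n_j$ be one plus the number of resets of order at most $j$, so $n_0=1$. The round splits into at most $n_{j-1}$ intervals on which $A_j$ is constant. On each of them, Proposition~\ref{pr:exp} applies with $\Lambda=2D$ and $\nu(A_j)\le dD/\Theta$. By Cauchy--Schwarz,
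\[
\sum_{t\in I}P_t(E_t^j)\le4D\sqrt{dMn_{j-1}} .
\]
Proposition~\ref{pr:count} then gives $n_j\le n_{j-1}+\sqrt{Qn_{j-1}}$, where $Q=81dD^2M$. By induction, $n_j\le(j+1)^2Q^{1-2^{-j}}$. There are at most $2\ell$ rounds, and each has fewer than $n_d$ violations.
\end{proof}

\section{Matching Lower Bounds}

The hard agent releases a long sequence of constraints one at a time. It cannot stop later constraints from appearing as baseline draws, so such a leak must reveal little. We arrange the constraints in a tree. Each one acts as a lookup table that helps only after its parent has been located, as in pointer chasing~\cite{nw}.

\subsection{Geometric Construction}
Consider a rooted tree of height $d$ in which every node at depth $j-1$ has $k_j\ge1$ children. Number the root $0$ and the other nodes $1,\dots,T$ in preorder. Let $\pi(t)$ be the parent of $t$. Write $[m]=\{1,\dots,m\}$, and let $s|t$ denote the first $t$ letters of a word $s$.

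\begin{proposition}[Convex realization]\label{pr:geo}
For every $m$, there are compact convex sets $C_s\subset\R^d$, for $s\in[m]^t$ and $1\le t\le T$, and points $z_\omega$, for $\omega\in[m]^T$, with the following properties.
\begin{enumerate}
\item[(a)] For each $t$, the sets $F_s:=\bigcap_{i\le t}C_{s|i}$, $s\in[m]^t$, are pairwise disjoint.
\item[(b)] For $s\in[m]^t$, we have $z_\omega\in C_s$ whenever $\omega|t=s$ or $\omega|\pi(t)\ne s|\pi(t)$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $d=1$, every parent is the root. Take nested nondegenerate closed intervals, with $C_{s1},\dots,C_{sm}$ disjoint inside $C_s$, and choose $z_\omega\in C_\omega$.

Let $d\ge2$. By induction, there is a system $(C'_s,z'_{\omega'})$ in $\R^{d-1}$ for $(k_2,\dots,k_d)$, with $T'$ nonroot nodes. By compactness, there is $\eta>0$ such that (a) still holds when each $C'_s$ is replaced by its closed $2\eta$-neighborhood. Rescale so that these neighborhoods lie in the closed unit ball. Then $\eta\le1/2$, and the open balls $B(z'_{\omega'},\eta)$ are disjoint and lie in the unit ball.

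We work inside the set
\[
Z=\{(y,h)\in\R^{d-1}\times\R:\|y\|^2\le h\le1\}.
\]
For $c\in\R^{d-1}$, define the affine function $q_c(y,h)=h-2\langle c,y\rangle+\|c\|^2$. On $Z$ it satisfies $q_c\ge\|y-c\|^2$, with equality when $h=\|y\|^2$.

A full word consists of $k_1$ blocks of the form $i\omega'$, with $i\in[m]$ and $\omega'\in[m]^{T'}$. To each word $u$ made of complete blocks we assign an open ball $O_u\subset\R^{d-1}$, starting with the unit ball for the empty word. Given $O_u$ with $u$ not full, choose disjoint balls $B(c_i,\lambda)\subseteq O_u$ for $i\in[m]$, and put $\delta=\eta\lambda/2$. For nonempty words $s$ of length at most $T'$, define
\begin{align*}
C_{ui}&=\{(y,h)\in Z:q_{c_i}(y,h)\le\delta^2\},\\
C_{uis}&=\{(y,h)\in Z:\dist(y,c_i+\delta C'_s)\\
&\hspace{7em}\le\delta\eta+(2/\lambda)\,q_{c_i}(y,h)\},\\
O_{ui\omega'}&=B(c_i+\delta z'_{\omega'},\delta\eta)\subseteq B(c_i,\delta).
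\end{align*}
The sets $C_{ui}$ and $C_{uis}$ are compact and convex. The balls $O_u$ are nested along each word, and they are disjoint for distinct words of equal length. Let $y_\omega$ be the center of $O_\omega$, and set $z_\omega=(y_\omega,\|y_\omega\|^2)$.

To prove (a), consider the first position at which two words differ. Suppose it is the first position of a block. Points of $C_{ui}$ have $\|y-c_i\|\le\delta<\lambda$, so different letters $i$ give disjoint sets. Otherwise, the words share a prefix $ui$ and differ later in that block. For $(y,h)\in F_{uis}$, the point $(y-c_i)/\delta$ lies within $\eta+2\delta/\lambda=2\eta$ of every $C'_{s|j}$. Disjointness follows from the choice of $\eta$.

To prove (b), first consider $C_{ui}$. Its parent is the root, so we need only consider words $\omega$ that begin with $ui$. For these, $y_\omega\in B(c_i,\delta)$, as required.

Now consider $C_{uis}$. If $\omega$ begins with $ui\omega'$, the hypothesis of (b) is the same hypothesis for $(s,\omega')$ in the smaller tree. Then $z'_{\omega'}\in C'_s$, and $\dist(y_\omega,c_i+\delta C'_s)\le\delta\eta$. If $\omega$ does not begin with $ui$, then $\|y_\omega-c_i\|\ge\lambda$, and
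\begin{align*}
\dist(y_\omega,c_i+\delta C'_s)&\le\|y_\omega-c_i\|+\delta\\
&\le(2/\lambda)\|y_\omega-c_i\|^2 .
\end{align*}
In both cases $z_\omega\in C_{uis}$.
\end{proof}

\subsection{The Hard Agent}
Let $X$ be a closed ball containing all the sets $C_s$, and let $f=0$. Draw independent, uniformly random \emph{tables} $\phi_t:[m]^{t-1}\to[m]$ for $1\le t\le T$. They determine a word $\omega$ through $\omega_t=\phi_t(\omega|(t-1))$.

Let $G_t$ be the intersection of the sets $C_s$ over all $s\in[m]^t$ such that
\[
s_i=\phi_i(s|(i-1))\quad\text{for all }\pi(t)<i\le t .
\]
This convex set has three properties.
\begin{itemize}
\item It depends only on the tables $\phi_i$ with $\pi(t)<i\le t$. We say that $t$ \emph{covers} these tables.
\item It is contained in $C_{\omega|t}$.
\item It contains $z_\omega$. Indeed, each word $s$ in the intersection either equals $\omega|t$ or differs from $\omega$ within the first $\pi(t)$ letters, so (b) applies.
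\end{itemize}

A scenario is a labeled convex set $(t,G)$, with $g(x,(t,G))=\dist(x,G)$ and $\gamma=0$. The space $\Xi$ consists of $(0,X)$ and the finitely many pairs $(t,G_t)$ that can arise. It does not depend on the tables.

Fix $T_0\le T$ and masses $a_1,\dots,a_d>0$. For each $t\le T_0$ of depth $j$, the baseline gives mass $a_j$ to $(t,G_t)$. The remaining mass goes to $(0,X)$. Assumption~\ref{as:cvx} holds because of $z_\omega$.

The \emph{target} of a decision $x$ is the least $t\le T_0$ with $x\notin G_t$. The reward $r(x,\cdot)$ is $1$ on the scenario of the target and $0$ elsewhere. It is identically $0$ if $x$ has no target. If the target $t$ has depth $j$, then \eqref{eq:tilt} becomes
\begin{equation}\label{eq:mix}
\begin{gathered}
\PP_x=(1-\kappa_j)\nu+\kappa_j\delta_{(t,G_t)},\\
\kappa_j=\frac{(M-1)a_j}{1+(M-1)a_j}.
\end{gathered}
\end{equation}
Call a draw from the second component \emph{targeted}. Every targeted draw is a violation.

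\begin{proposition}[Hidden tables]\label{pr:hide}
Let an algorithm make $n$ draws and then output a decision, and take $m=8(n+1)$. There is a random variable $W\ge0$ with
\[
\mathbb E W\le nT_0\sum_{j=1}^dk_ja_j
\]
such that the following holds outside an event of probability at most $1/8$. If one of the $n+1$ decisions has no target, then at least $T_0-W$ targeted draws precede it.
\end{proposition}

\begin{proof}
Draw in advance $n$ independent labels from the baseline. Use the $i$-th label if draw $i$ is not targeted. These labels are independent of the tables. Reveal all tables that they cover, and let $W$ be the number revealed.

If $t$ covers $\phi_i$, then $\pi(t)$ is a proper ancestor of $i$, because the numbering is in preorder. So at most $k_j$ nodes of depth $j$ cover a given table. This proves the bound on $\mathbb EW$.

Now run an auxiliary experiment for as long as some table with index at most $T_0$ is hidden. At each step, let $t$ be the index of the first hidden table. The sets $G_1,\dots,G_{t-1}$ are known. If the decision lies outside one of them, use its true target. Otherwise, declare its target to be $t$. Generate the draw by \eqref{eq:mix}, and reveal $\phi_t$ only if the draw is targeted with label $t$.

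This experiment never consults a hidden table, so the hidden tables remain independent and uniform given its history. In particular, $\omega|(t-1)$ is known and $\omega_t$ is uniform. By (a), the current decision lies in $G_1\cap\dots\cap G_t\subseteq F_{\omega|t}$ with conditional probability at most $1/m$. With probability at least $7/8$, this happens for none of the at most $n+1$ decisions.

In that case every declared target is the true one. Using the same randomness for both, the auxiliary and real experiments agree until no table is hidden, and every decision up to then has a target. Each targeted draw reveals at most one table, which proves the claim.
\end{proof}

\subsection{Sample and Violation Bounds}
In both proofs below, averaging over the tables gives a fixed instance with a stationary agent.

\begin{theorem}[Lower bounds for all algorithms]\label{th:low}
For all $d$, $M$ and $\varepsilon\le1/4$,
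\[
N_{\rm cvx}>\frac{M^{d/(d+1)}}{32\,d\,\varepsilon},\qquad N_{\rm lin}>\frac{\sqrt M}{32\,\varepsilon}.
\]
Moreover, let $n_0=\lfloor M^{d/(d+1)}/(8d)\rfloor$. On some convex instance, any given algorithm incurs at least $n_0/8$ expected violations in its first $n_0$ steps.
\end{theorem}

\begin{proof}
Put $\mu=M^{d/(d+1)}$ and take
\[
k_j=\lceil M^{1/(d+1)}\rceil,\quad T_0=\lfloor\mu\rfloor,\quad a_j=2\varepsilon/M .
\]
Then $\mu/2\le T_0\le T$, and the total assigned mass is at most $1$. A decision that has a target has risk at least $2\varepsilon/(1+2\varepsilon)>\varepsilon$.

Let $n\le\mu/(32d\varepsilon)$. Since $k_j\le2M^{1/(d+1)}$, we have $\mathbb EW\le T_0/8$. The expected number of targeted draws is at most $2\varepsilon n\le T_0/8$. By Markov's inequality, this number and $W$ sum to at least $T_0$ with probability at most $1/4$. By Proposition~\ref{pr:hide}, with probability at least $5/8$ all $n+1$ decisions have risk above $\varepsilon$. This proves the bound on $N_{\rm cvx}$. Taking $\varepsilon=1/4$ proves the bound on violations.

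For linear constraints, apply the construction of height one to the first coordinate, with $k_1=T_0=\lfloor\sqrt M\rfloor$. Each $G_t$ is an interval. Replace it by its two half-lines, each with label $t$ and mass $2\varepsilon/M$. Reward the violated half-line of the target. The total assigned mass is at most $4\varepsilon\le1$. The proof of Proposition~\ref{pr:hide} is unchanged, except that the bound on $\mathbb EW$ doubles. For $n\le\sqrt M/(32\varepsilon)$, both expectations above are again at most $T_0/8$, and the same conclusion follows.
\end{proof}

Since $f=0$ in these instances, the bounds also apply to finding a performative solution in the sense of~\cite{zh}, even when one is known to exist.

Call an algorithm \emph{consistent} if each $x_t$ satisfies all of $\xi_1,\dots,\xi_{t-1}$. Full retraining is consistent.

\begin{theorem}[Lower bound for consistent algorithms]\label{th:alllow}
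Let $n\ge M\ge256d^2$. For every consistent algorithm there is a convex instance on which its expected number of violations in $n$ steps is at least $M^{1-2^{-d}}/(4096d^2)$.
\end{theorem}

\begin{proof}
Put $M'=M/(256d^2)$ and $N_0=1$, and define
\[
k_j=\big\lfloor\sqrt{M'/N_{j-1}}\big\rfloor,\qquad N_j=N_{j-1}k_j .
\]
Thus $N_j$ is the number of nodes at depth $j$. By induction, $k_j\ge1$, $N_jk_j\le M'$, and $N_j\ge\sqrt{M'N_{j-1}/4}$. Hence
\[
(M'/4)^{1-2^{-d}}\le T\le dM'\le n/8 .
\]
Take $T_0=T$ and $a_j=1/(16dnk_j)$. The total assigned mass is at most $1$. Also $\mathbb EW\le T/16$, so $W\ge T/2$ has probability at most $1/8$.

By consistency, each node is the subject of at most one targeted draw. A node of depth $j$ is therefore the target for at most $1/\kappa_j$ steps in expectation. The expected number of steps that have a target is at most
\begin{align*}
\sum_j\frac{N_j}{\kappa_j}&=T+\frac{16dn}{M-1}\sum_jN_jk_j\\
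&\le\frac n8+\frac{32d^2nM'}{M}=\frac n4 .
\end{align*}
So, with probability at least $3/4$, one of the $n$ deployed decisions has no target. By Proposition~\ref{pr:hide}, with probability at least $3/4-1/8-1/8=1/2$ there are at least $T/2$ targeted draws. The expected number of violations is at least $T/4$, which gives the claim.
\end{proof}

\section{Case Study: Linear Guardrails for LLM Safety}
The guardrail of~\cite{zh} is a linear classifier $w$ acting on a prompt embedding $z$ with label $y\in\{-1,+1\}$. Its cost is $\frac12\|w\|^2$, and each prompt imposes the linear constraint $y\langle w,z\rangle\ge1$. Let $X$ be a ball, and suppose that some $w\in X$ satisfies this constraint almost surely under an unknown reference distribution of labeled prompts.

Replace the displacement attack of~\cite{zh} by a prompt generator that is tuned optimally against each deployed guardrail, with a KL penalty of weight $\tau$ toward the reference distribution. Its reward can be any fixed $[0,1]$-valued function of the guardrail and the prompt, for example a combination of evasion, harmfulness and fluency.

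Theorem~\ref{th:lin} then uses $O(d^8L^4e^{1/(2\tau)}/\varepsilon)$ labeled prompts. With probability at least $2/3$, it returns a guardrail whose constraint fails on at most an $\varepsilon$ fraction of the prompts generated against that same guardrail. Its norm is at most that of the hard-margin classifier for the reference distribution. The sample size does not depend on the radius of $X$ or on the size of the embeddings. By comparison, lowering the risk level and sampling the reference distribution has a cost proportional to $e^{1/\tau}$.

\section{CONCLUSIONS}
For robustly feasible problems and a stationary KL-regularized agent with rewards in $[0,1]$, the scenario sample size is multiplied by $M^{d/(d+1)}$ for convex constraints and by $\sqrt M$ for linear ones, where $M=e^{1/\tau}$. Both exponents are optimal. Full retraining has the exact worst-case violation exponent $1-2^{-d}$. For $d\ge2$, attaining the optimal exponent for convex constraints therefore requires deploying decisions that violate some observed scenarios.

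These statements hold up to logarithmic factors and powers of $d$, which we have not optimized. Vertex search enumerates vertices, so its running time can be exponential in $d$. The lower bounds use very small feasible regions and rewards that are discontinuous in the decision, so they leave room for better rates under margin or smoothness assumptions.

\end{document}
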